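# A PROBABILISTIC TEACHER THAT CONVERGES WITHOUT EXTRA MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unsupervised Bayesian learning becomes tractable if each observation is labelled once and then treated as a classified sample. Agrawala (1970) proposed drawing the label at random, using only the observation and the current posterior, and stated that the posterior then converges to the correct value. We give an identifiable one-parameter problem in which his rule fails. So does every rule that depends equicontinuously on the learner's sufficient statistic.

We then show that convergence can be obtained with no additional storage. Suppose that the classified samples follow an exponential family, possibly curved. Suppose also that the parameter ranges over a σ-compact subset of the interior of the natural parameter space, and is identifiable within the closure of that subset. We construct a time-varying, discontinuous labelling rule which sees only the new observation, the time and the sufficient statistic. With probability one the posterior converges to the correct value, for every prior whose support contains that value. At smooth points of the parameter set with nonsingular Fisher information, and for priors with polynomial mass near the point, the error is almost surely $O(n^{-1/2}\log^{14}n)$. This is the rate of supervised learning up to the logarithmic factor. The results are asymptotic.

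# CHAPTER I. INTRODUCTION

A learner who is told the class of each observation can often summarize the past by a statistic of fixed dimension. When the classes are hidden, the exact posterior generally has no such summary. Labelling restores it: a teacher guesses the class, and the learner updates as though the guess were correct. A guess is never revised, so early mistakes can sustain themselves.

Agrawala [1, Section I.6] asked whether some labelling method assures convergence to the correct value. His main theorem offers "learning with a probabilistic teacher" (LPT) as the answer. We shall see that LPT does not have this property, but that another teacher with exactly the same information does.

This chapter formulates the problem and reviews earlier work. Chapter II describes the new teacher and states the results, which are proved in its two appendices. Chapter III lists some open problems.

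## I.1. Problem Formulation

The observation $z$ and the class $h$ take values in standard Borel spaces. Let $\nu(dz,dh)=\nu_Z(dz)\nu(dh\mid z)$ be a probability measure. Let $T(z,h)\in\mathbb R^m$ be a statistic that is not $\nu$-almost surely confined to a hyperplane. A classified sample has the law

$$P_\theta(dz,dh)=e^{\theta\cdot T(z,h)-A(\theta)}\nu(dz,dh),\qquad\theta\in\Theta, \tag{1.1}$$

where $\Theta$ is the interior of the natural parameter space. This is the standard form of a problem with reproducing densities and a fixed support. Write $\mu=\nabla A$ and $J=\nabla^2A\succ0$.

Let $F_\theta=f_\theta\nu_Z$ be the law of $z$, which is the mixture, and let $q_\theta(dh\mid z)$ be the conditional law of the class. Put

$$a_z(\theta)=\log\int e^{\theta\cdot T(z,h)}\nu(dh\mid z)=\log f_\theta(z)+A(\theta). \tag{1.2}$$

For almost every $z$ this function is smooth and convex on $\Theta$. Its gradient is the mean of $T$ under $q_\theta(\cdot\mid z)$.

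The unknown parameter $x$ belongs to a known set $X\subset\Theta$. We observe independent samples $z_1,z_2,\dots$ from $F_x$.

## I.2. Labelling

Given labels $\ell_1,\ell_2,\dots$, write $T_k=T(z_k,\ell_k)$ and $s_n=n^{-1}\sum_{k\le n}T_k$. From a prior $\Pi_0$ on $X$ the learner computes

$$\Pi_n(d\theta)\propto e^{n(\theta\cdot s_n-A(\theta))}\Pi_0(d\theta). \tag{1.3}$$

The learner stores only $n$ and $s_n$. If the support of $\Pi_0$ lies in no hyperplane, $s_n$ can be recovered from $n$ and $\Pi_n$. Otherwise $T$ can be reduced until this is so.

A **teacher without memory** is a sequence of kernels $r_n(dh\mid z,s)$, fixed in advance. The label $\ell_{n+1}$ is drawn from $r_n(\cdot\mid z_{n+1},s_n)$ with fresh randomness. LPT is the teacher

$$r_n(dh\mid z,s_n)\propto\int f_\theta(z)\,q_\theta(dh\mid z)\,\Pi_n(d\theta). \tag{1.4}$$

**Problem.** Find a teacher without memory such that $\Pi_n\to\delta_x$ weakly, with probability one, for every $x\in X$.

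## I.3. Earlier Work

The proof in [1, Appendix II-A] treats posterior expectations as martingales. Its equations (A-11) and (A-12) average the next observation under the learner's own predictive law, whereas that observation comes from $F_x$. The asymptotics of the scheme were later taken up by Cooper [2] and Silverman [3], and we do not claim that reservations about the original analysis are new.

The closest general theory concerns recursive forms of the EM algorithm [4, 5]. Cappé and Moulines [5, Theorem 5] prove convergence to the set of stationary points of the Kullback–Leibler divergence, under a stability hypothesis. Their rates are conditional on the limit. With the gain $1/n$ imposed by (1.3), the linearized recursion may contract like an arbitrarily small power of $n$. They recover the rate $n^{-1/2}$ by changing the gain and storing an average of the iterates.

Stationary points can be wrong, since normal mixtures have bad local maxima [6]. Global convergence of EM is known in special models. A recent example is population EM for univariate normal mixtures with known common variance and free weights [7].

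General global methods use resources that a teacher without memory lacks. Fabian [8] obtains efficient recursive estimates by carrying an auxiliary consistent estimate. Random search [9] stores competing points. Annealing [10] adds noise directly to the state and converges in probability. A teacher without memory stores nothing, and can move the state only by choosing a label.

We borrow several ideas.

- The use of the divergence as a Lyapunov function is from [4, 5].
- The integral in (2.6) is the path sampling identity [11].
- Letting the rule depend on time, while counting only data-dependent storage, is Cover's convention [12].
- The moving gates of Section II.2.3 resemble ratchets [13].

To our knowledge, no earlier labelling rule is proved to converge in the generality considered here, with or without a rate.

# CHAPTER II. LEARNING WITH A GATED TEACHER

## II.1. A Class of Unsupervised Learning Problems

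Let $\bar X$ be the closure of $X$ in $\Theta$. We assume:

**(A1)** $X$ is a nonempty countable union of compact sets.

**(A2)** If $x\in X$, $y\in\bar X$ and $F_x=F_y$, then $x=y$.

When $X$ is closed in $\Theta$, (A1) is automatic and (A2) is ordinary identifiability.

Define

$$\Sigma(\theta)=E_\theta\operatorname{Cov}_\theta(T\mid z),\qquad I(\theta)=J(\theta)-\Sigma(\theta).$$

The matrix $I$ is the Fisher information of the mixture. We call $x\in X$ **regular** if $\bar X$ is a smooth submanifold near $x$ and $I(x)$ is positive definite on its tangent space. Regularity is needed only for the rate.

The kernel of $\Sigma(\theta)$ consists of the vectors $u$ for which $u\cdot T$ is almost surely a function of $z$. Hence the range $\mathcal E$ of $\Sigma(\theta)$ does not depend on $\theta$. It is the space of directions in which labels can move $s_n$.

## II.2. The Gated Teacher

At time $k$ the teacher selects a point $\xi_k\in\Theta$ and draws $\ell_{k+1}$ from $q_{\xi_k}(\cdot\mid z_{k+1})$. Given $\xi_k=\xi$, the mean of $T_{k+1}$ is

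$$\Phi(\xi,x)=\int\nabla a_z(\xi)\,F_x(dz).$$

The teacher makes a default choice unless a certain function of $(k,s_k)$ lies in a narrow interval, called a **gate**. A step at which this function lies in a gate is **active**.

### II.2.1. The Default Labelling

Lemma 2 below supplies a smooth penalty $\pi\ge0$ whose zero set is $\bar X$, such that $\Psi=A+\pi$ satisfies $\nabla^2\Psi\succeq J/2$. Put $G=(\nabla^2\Psi)^{-1}$ and

$$W_x(\theta)=\mathrm{KL}(F_x\|F_\theta)+\pi(\theta). \tag{2.1}$$

By (A2), $W_x$ vanishes only at $x$. By Lemma 1 it is smooth, and

$$\nabla W_x(\theta)=\nabla\Psi(\theta)-\Phi(\theta,x). \tag{2.2}$$

Choose compact convex sets $Q_j$ increasing to $\Theta$, with $Q_j\subset\operatorname{int}Q_{j+1}$. Choose nonempty compact sets $K_j\subset X\cap\operatorname{int}Q_j$ increasing to $X$. In **stage** $j$ let

$$\vartheta_j(s)=\arg\max_{\theta\in Q_j}\{\theta\cdot s-\Psi(\theta)\},\qquad\theta_k=\vartheta_j(s_k). \tag{2.3}$$

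The default is $\xi_k=\theta_k$. For $c\in K_j$ define

$$V_c(s)=\max_{\theta\in Q_j}\{(\theta-c)\cdot s-\Psi(\theta)+\Psi(c)\}. \tag{2.4}$$

Let $\alpha_j>0$ be a lower bound for the eigenvalues of $\nabla^2\Psi$ on $Q_j$. The function $V_c$ is convex and vanishes at $\mu(c)$. Its gradient $\vartheta_j(s)-c$ is $1/\alpha_j$-Lipschitz, and $V_c(s)\ge\frac12\alpha_j|\vartheta_j(s)-c|^2$.

By compactness and Lemma 1, we can choose the following in order. None of them depends on the data or on the correct value.

1. Decreasing numbers $\eta_j\in(0,1/j]$ such that $x\in K_{j+1}$, $\theta\in Q_{j+1}$ and $W_x(\theta)\le4\eta_j$ imply $|\theta-x|\le1/j$.
2. A finite set of **candidates** $\mathcal C_j\subset K_j$ with $\min_{c\in\mathcal C_j}W_x(c)\le\eta_j/4$ for all $x\in K_j$. Put $\gamma_j=\eta_j/(16|\mathcal C_j|)$.
3. A number $b_j\ge1$ such that $E|T|^2\le b_j^2$ when $z\sim F_x$, $h\sim q_\xi(\cdot\mid z)$, $x\in K_j$ and $\xi\in Q_j$.
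4. A number $\Gamma_j\ge1$ with $V_c(s)<\Gamma_j$ for $c\in\mathcal C_j$ and $|s|\le2b_j$.
5. An integer $\Lambda_j\ge2$ such that $V_c(s)\le2\Gamma_j/\Lambda_j$ implies $|W_x(\vartheta_j(s))-W_x(c)|\le\gamma_j$, for $x\in K_j$ and $c\in\mathcal C_j$.
6. A number $M_j$ exceeding each of $4b_j^2$, $1/\alpha_j$, $1/\gamma_j$, $\Lambda_j^{|\mathcal C_j|}$ and $2\max_{Q_j}(|\theta|+|\Psi(\theta)|)$.

### II.2.2. Trials

A **trial** of $c\in\mathcal C_j$ runs from a time $n_0$ to the time $\Lambda_jn_0$. Put

$$t=\log n_0,\qquad R=\Gamma_jn_0,\qquad\sigma=\sqrt{n_0}\,t^4,\qquad Y_k=kV_c(s_k). \tag{2.5}$$

Step $k$ is active if $Y_k\in[R,R+4\sigma]$. In that case $\xi_k$ is drawn uniformly from the segment joining $c$ to $\theta_k$.

The reason for this choice is the identity

$$\int_0^1(\theta-c)\cdot\nabla a_z\big(c+u(\theta-c)\big)\,du=a_z(\theta)-a_z(c). \tag{2.6}$$

It makes the learner's log-likelihood ratio between $\theta_k$ and $c$ unbiased for the ratio of the mixtures. Inside the gate, $Y_k$ therefore drifts at the rate $W_x(c)-W_x(\theta_k)$.

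If the candidate is worse than the current estimate, $Y_k$ passes through the gate and few labels are affected. If it is better, the gate holds $Y_k$ down. Then $V_c(s_k)=Y_k/k$ shrinks, and the learner is drawn towards $c$. The position of $Y_k$ records the outcome of the comparison, so the teacher need not store it.

### II.2.3. Sweeps

Sweeps provide the rate. Let

$$\varepsilon_n=n^{-1/2}\log^2n,\qquad\lambda_n=n^{-1/2}\log^{13}n,\qquad\tau_k=\sum_{i\le k}1/i.$$

For a **sweep** starting at time $n_0$, put $t=\log n_0$, $\varepsilon=\varepsilon_{n_0}$, $\lambda=\lambda_{n_0}$ and $\Delta=t^{-5}$.

The sweep contains one **round** of $\lceil n_0\Delta\rceil$ steps for each pair $(e,\kappa)$, in a fixed order. Here $e$ runs over an orthonormal basis of $\mathcal E$ and its negatives, and $\kappa$ runs over the powers of $2$ in $[\lambda,t^{-5}]$. If there are no such pairs, the sweep is one default step.

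In the round $(e,\kappa)$ put

$$\rho=\kappa t^{-3},\qquad y_k=e\cdot\theta_k-(\kappa+\rho)\tau_k. \tag{2.7}$$

Step $k$ is active if $y_k\in[0,t\varepsilon]+(\kappa\Delta/8)\mathbb Z$. In that case

$$\xi_k=\theta_k+\kappa\,\frac{\Sigma(\theta_k)^+e}{e^\top G(\theta_k)e}, \tag{2.8}$$

where $+$ denotes the pseudo-inverse. If this point is outside $Q_j$, the default is used instead.

These gates travel in the direction $e$. They carry the learner along if $W_x$ falls steeply enough in that direction, and otherwise pass it by.

### II.2.4. The Operation of the Scheme

The first $\lceil e^{M_1}\rceil$ labels use a fixed point of $Q_1$. Time is then divided into **cycles**.

A cycle of stage $j$ begins with one trial for each $c\in\mathcal C_j$. If these end at time $N'$, it continues with sweeps until the end of a sweep exceeds $N'^2$. We call this second part the **sweeping phase**.

The first cycle has stage 1. A cycle that starts at time $N$, after one of stage $j$, has stage $j+1$ if $\log N\ge M_{j+1}$, and stage $j$ otherwise. Thus the stage tends to infinity, and $M_j\le\log N$ in every cycle.

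The whole schedule is a function of time alone. We have therefore defined a teacher without memory, and it does not depend on the prior.

## II.3. The Convergence of the Scheme

**Theorem 1.** *Assume (1.1), (A1) and (A2), and use the gated teacher. For every $x\in X$ the following hold with probability one.*

*(i) $s_n\to\mu(x)$. Consequently $\Pi_n\to\delta_x$ for every prior whose support contains $x$.*

*(ii) If $x$ is regular, then*

$$|s_n-\mu(x)|=O(n^{-1/2}\log^{14}n).$$

*If moreover $\Pi_0\{|\theta-x|\le r\}\ge r^a$ for some $a$ and all small $r$, then*

$$\int|\theta-x|\,\Pi_n(d\theta)=O(n^{-1/2}\log^{14}n).$$

No assumption is made about stationary points of the likelihood, stability of the recursion, or the fraction of missing information. Part (i) includes points of singular Fisher information.

Two parameters with the same mixture give the same law to $(s_n)$. So for closed $X$ the theorem settles the Problem completely: a convergent teacher without memory exists if and only if the mixture is identifiable. On a parameter set of positive dimension, the exponent $1/2$ cannot be improved even with correct labels.

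The discontinuity of the gated teacher cannot be avoided in general. Call a teacher **equicontinuous** if

$$\|r_n(\cdot\mid z,s_n')-r_n(\cdot\mid z,s)\|_{TV}\to0$$

for every $z$, every $s\in\mu(\Theta)$ and every sequence $s_n'\to s$.

**Theorem 2.** *There is a problem of the form (1.1) with $X=\Theta=\mathbb R$, eight possible observations, and two classes of known probability $1/2$, which has the following properties. All class-conditional probabilities are positive, the mixture is identifiable, and every point is regular. For every prior with support $\mathbb R$ and every equicontinuous teacher without memory, there is an open interval of values $x$ at which $\Pi_n\to\delta_x$ fails with positive probability. The LPT rule (1.4) is such a teacher.*

Theorem 1 is proved in Appendix A and Theorem 2 in Appendix B.

## II.4. The Implementation of the Scheme

The data-dependent storage is $s_n$, the same as for supervised learning. A step requires the concave maximization (2.3), one test for membership in a gate, and one random label. An active step of a sweep also requires $\Sigma(\theta_k)$.

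The schedule is prepared from the model, and we have chosen it for ease of proof. The candidate sets may be exponentially large in the dimension, and the waiting times are very long. Theorem 1 gives no guarantee at a practical sample size.

## II.5. Examples

Examples C-1 and C-2 of [1] have two normal classes with known weights, and one unknown mean or one unknown variance. In each, $X$ is a closed smooth curve in a two-parameter family (1.1). The first or second moment of $z$ is a one-to-one function of the parameter with nonzero derivative. Both parts of Theorem 1 therefore apply at every parameter value, however much the classes overlap.

Next consider a given number of normal classes in $\mathbb R^d$, with unknown positive weights, means and nonsingular covariances. Name the classes by requiring that the first coordinates of the means increase strictly. Then $X$ is open, and (A2) follows from the identifiability of finite normal mixtures [14]. Every point is regular, because nonzero polynomial multiples of distinct normal densities are linearly independent. Theorem 1 applies in every dimension, with no separation condition.

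## Appendix A – The Convergence of the Gated Teacher

### A.1. Preliminary Lemmas

**Lemma 1.** *If $z\sim F_x$ and $h\sim q_\xi(\cdot\mid z)$, every moment of $T(z,h)$ is bounded for $x,\xi$ in a compact subset of $\Theta$. The functions $\Phi(\theta,x)$ and $\mathrm{KL}(F_x\|F_\theta)$ are jointly smooth. Moreover*

$$\nabla_\theta\mathrm{KL}(F_x\|F_\theta)=\mu(\theta)-\Phi(\theta,x),\qquad\partial_\xi\Phi(\xi,\theta)|_{\xi=\theta}=\Sigma(\theta).$$

**Proof.** Choose $r>0$ so that $x'=x+r(x-\xi)$ and $\xi+v$, for $|v|\le r$, remain in a compact subset of $\Theta$. Put $p=r/(1+r)$, so that $x=p\xi+(1-p)x'$. Two applications of convexity give

$$a_z(\xi+pv)-a_z(\xi)\le p[a_z(\xi+v)-a_z(x)]+(1-p)[a_z(x')-a_z(x)].$$

Exponentiate, integrate under $F_x$, and apply Hölder's inequality:

$$Ee^{pv\cdot T}\le\exp\{pA(\xi+v)+(1-p)A(x')-A(x)\}.$$

This bounds all moments.

Each derivative of $f_x(z)\nabla a_z(\xi)$ is bounded by a locally bounded multiple of

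$$f_x(z)\,E_x[1+|T|^i\mid z]\;E_\xi[1+|T|^i\mid z]$$

for some $i$. The integral of this bound is locally bounded, by the Cauchy–Schwarz inequality. Hence $\Phi$ is smooth and its derivatives are obtained under the integral sign. Finally,

$$\mathrm{KL}(F_x\|F_\theta)=E_x[a_z(x)-a_z(\theta)]-A(x)+A(\theta),$$

and the remaining claims follow. ∎

**Lemma 2.** *There is a smooth $\pi\ge0$ on $\Theta$ with zero set $\bar X$ and $\nabla^2\pi\succeq-J/2$. At each point near which $\bar X$ is a submanifold, the kernel of $\nabla^2\pi$ is the tangent space.*

**Proof.** Choose countably many smooth, compactly supported functions $g_i$ that vanish on $\bar X$. Arrange that some $g_i$ is nonzero at each point outside $\bar X$, and that the $\nabla g_i$ span the normal space at each manifold point. Bump functions and cut-off local defining functions achieve this.

Put $\pi=\sum_{i\ge1}p_ig_i^2$. Take $p_i>0$ so small that the series converges with all derivatives and $p_i\nabla^2(g_i^2)\succeq-2^{-i-1}J$. On $\bar X$ we have $\nabla^2\pi=2\sum p_i\nabla g_i\nabla g_i^\top$. ∎

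From now on fix $x\in X$, and write $W=W_x$ and $W_k=W(\theta_k)$. The letters $C$ and $\beta$ denote positive constants that may change from line to line but do not depend on the stage. Statements about trials and sweeps are meant almost surely, for all sufficiently late cycles. In particular $x\in K_j$.

Let $\mathcal F_k$ be the history up to time $k$. Put

$$\omega_k=\frac1{k+1},\qquad v_k=E[T_{k+1}\mid\mathcal F_k]-s_k,\qquad\zeta_{k+1}=T_{k+1}-E[T_{k+1}\mid\mathcal F_k].$$

Then $s_{k+1}-s_k=\omega_k(v_k+\zeta_{k+1})$. The **duration** of a set of steps is the sum of their $\omega_k$.

**Lemma 3.** *Let $u_k$ be uniformly bounded and $\mathcal F_k$-measurable. Almost surely,*

$$\sum_{k<n}u_k\cdot\zeta_{k+1}=o(n\varepsilon_n),\qquad\sup_{n'>n}\Big|\sum_{k=n}^{n'-1}\omega_ku_k\cdot\zeta_{k+1}\Big|=o(\varepsilon_n),$$

$$\sum_{k\ge n}|s_{k+1}-s_k|^2=o(\varepsilon_n^2).$$

*Also, eventually $|s_n|\le2b_j$, where $j$ is the current stage.*

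**Proof.** For large $k$ we have $E[|T_{k+1}|^2\mid\mathcal F_k]\le b_j^2\le\log k$. Hence the martingale $\sum u_k\cdot\zeta_{k+1}/(\sqrt k\log^2k)$ is bounded in $L^2$ and converges. Kronecker's lemma and summation by parts give the first two estimates.

All points $\xi_k$ used so far lie in $Q_j$. The first estimate therefore gives $|s_n|\le b_j+o(1)$.

Finally, $\sum(|T_{k+1}|^2+|s_k|^2)/(k\log^4k)$ is finite almost surely. So is $\sum|s_{k+1}-s_k|^2/\varepsilon_k^2$, which gives the third estimate. ∎

We use Lemma 3 for only finitely many sequences $(u_k)$, each defined piecewise along the schedule.

**Lemma 4.** *On an interval of times, suppose that $w_k>0$, $|y_{k+1}-y_k|\le\sigma$, and*

$$\Big|y_{k'}-y_k-\sum_{i=k}^{k'-1}w_id_i\Big|\le\sigma\qquad(k<k').$$

*Consider a gate of length $4\sigma$.*

*(a) If $d_k\le0$ whenever $y_k$ is in the gate, the sequence cannot pass from below the gate to above it.*

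*(b) If $d_k\ge\gamma>0$ for all $k$, the sum of $w_k$ over the times spent in the gate is at most $5\sigma/\gamma+\max w_k$.*

*Both statements also hold with signs and directions reversed.*

**Proof.** For (a), consider the final entry from below before a crossing. It lands within $\sigma$ of the lower end. Up to and including its exit, the sequence then rises by at most $\sigma$, which is not enough. For (b), apply the displayed inequality between the first and last visits. ∎

### A.2. Convergence of the Statistic

The map $\nabla\Psi$ is a diffeomorphism onto an open set, and $\nabla\Psi(x)=\mu(x)$. Let $D$ be a small closed ball about $\mu(x)$ in that set. On $D$ put $\vartheta=(\nabla\Psi)^{-1}$ and $U=W\circ\vartheta$.

For large $j$ we have $\vartheta_j=\vartheta$ on $D$. By choice 1 of Section II.2.1,

$$W_k\le4\eta_{j-1}\quad\text{implies}\quad|s_k-\mu(x)|\le C/j. \tag{A-1}$$

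Indeed $\theta_k$ is then within $1/(j-1)$ of $x$, so it is interior to $Q_j$ and $s_k=\nabla\Psi(\theta_k)$.

For $c$ near $x$, the Hessian of $V_c$ on $D$ is $G\circ\vartheta$. Uniformly in $j$, therefore, $V_c(s)\asymp|s-\mu(c)|^2$ on $D$. By convexity, $V_c$ is bounded away from zero outside $D$.

Suppose $s_k\in D$. By (2.2), a default step has

$$v_k=-\nabla W(\theta_k),\qquad\nabla U(s_k)\cdot v_k=-\nabla W^\top G\,\nabla W\le0. \tag{A-2}$$

An active step of a trial has $|v_k|\le3b_j=O(t)$. For an active step of a sweep, the point (2.8) lies in $Q_j$, and Lemma 1 gives

$$v_k=-\nabla W(\theta_k)+\kappa\Big[\frac e{e^\top G(\theta_k)e}+O\big(\kappa+|s_k-\mu(x)|\big)\Big]. \tag{A-3}$$

Taylor's formula and Lemma 3 show that, while the path stays in $D$,

$$\psi(s_{n'})-\psi(s_n)=\sum_{k=n}^{n'-1}\omega_k\nabla\psi(s_k)\cdot v_k+o(\varepsilon_n). \tag{A-4}$$

We use this for the coordinates of $s$, for $\psi=U$, and for $\psi=e\cdot\vartheta$.

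Let $u_0>0$ be half the infimum of $U$ over the part of $D$ outside the concentric ball of half the radius.

**Lemma 5.** *Suppose $s_n\in D$ and $U(s_n)\le u_0$. Suppose that $[n,n']$ either lies in one trial and contains at most $6t\sigma$ active steps, or lies in one sweeping phase. Then*

$$s_k\in D,\qquad W_k\le W_n+o(1/t)\qquad(n\le k\le n').$$

*Here $t$ is the logarithm of the starting time of the trial or phase.*

**Proof.** Apply (A-4) to $U$. Default steps contribute nothing positive. Active steps of a trial contribute $O(t\cdot t\sigma/n_0)=o(1/t)$. Those of a sweeping phase contribute $O(\sum_{k\ge n}\omega_k\log^{-5}k)=O(t^{-4})$, by (A-3).

Thus $U<2u_0$, and the path stays in the smaller ball as long as it stays in $D$. Its jumps tend to zero, so it cannot leave $D$. ∎

We now compute the drift in a trial. Since $\nabla V_c$ is $t$-Lipschitz,

$$Y_{k+1}-Y_k=(\theta_k-c)\cdot T_{k+1}-\Psi(\theta_k)+\Psi(c)+O\big(t(k+1)|s_{k+1}-s_k|^2\big).$$

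Let $d_k$ be the conditional mean of the right side without its remainder. By (2.6) at active steps, and by convexity of $a_z$ at default steps,

$$d_k=W(c)-W_k\quad\text{(active)},\qquad d_k\ge W(c)-W_k\quad\text{(default)}. \tag{A-5}$$

Throughout the trial, $k\le tn_0$ and $|\theta_k-c|\le t$. Apply Lemma 3 with $u_k=(\theta_k-c)/t$. Over any subinterval, the change of $Y$ differs from $\sum d_k$ by $o(\sigma)$, and single jumps are $o(\sigma)$. So Lemma 4 applies with $w_k=1$.

Including the indicator of activity in $u_k$ gives the same error bound for sums over the active steps of a subinterval. Note also that $Y_{n_0}<R$, $4\sigma\le R$ and $\gamma_j\ge1/t$.

**Lemma 6.** *Consider a trial of $c$ in stage $j$. Write $\gamma=\gamma_j$, and let $W^{\rm in}$ and $W^{\rm out}$ be the first and last values of $W_k$.*

*(a) If $W(c)\le3\eta_{j-1}$, then $W^{\rm out}\le W(c)+2\gamma$, whatever the initial state.*

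*(b) If $W^{\rm in}\le2\eta_{j-1}$, then $W^{\rm out}\le W^{\rm in}+4\gamma$. Moreover $\max_k|s_k-\mu(x)|$ tends to zero along such trials.*

**Proof.** (a) If the final value of $Y$ is at most $R+4\sigma$, the final value of $V_c$ is at most $2\Gamma_j/\Lambda_j$. Choice 5 then gives the claim.

Otherwise let $n_1$ be the last time at which $Y<R$. The gate is crossed upwards after $n_1$. By Lemma 4(a) and (A-5), $W_k<W(c)$ at some $k>n_1$. Let $n_2>n_1$ be the last time in the trial at which $W_k\le W(c)+\gamma$.

Every active step after $n_2$ has $d_k<-\gamma$. On the other hand, each maximal run of active steps after $n_2$ starts in the gate and ends above it. This is because $Y$ never again falls below the gate and finishes above it. So the increments of $Y$ over these steps have a nonnegative sum.

It follows that there are at most $\sigma/\gamma\le t\sigma$ such steps. By (A-1), Lemma 5 applies from time $n_2$. It gives $W^{\rm out}\le W(c)+\gamma+o(1/t)$.

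(b) First suppose $W(c)\ge W^{\rm in}+2\gamma$. Until $W_k$ first exceeds $W^{\rm in}+\gamma$, we have $d_k\ge\gamma$. By Lemma 4(b), at most $6t\sigma$ of these steps are active. Lemma 5 then shows that $W_k$ never exceeds $W^{\rm in}+\gamma$. Both claims follow, using (A-1).

Now suppose $W(c)<W^{\rm in}+2\gamma$. Then $W(c)\le3\eta_{j-1}$, and (a) gives the bound on $W^{\rm out}$. Also $|c-x|\le1/(j-1)$.

By Lemma 5, $s_k-\mu(x)=o(1)$ up to the first active time $n_*$, or throughout if there is none. Hence $V_c(s_{n_*})=o(1)$. At every later active time,

$$V_c(s_k)\le2R/k\le2R/n_*\le2V_c(s_{n_*})=o(1),$$

so $s_k-\mu(x)=o(1)$ there too. For the remaining times, apply Lemma 5 from the preceding active time. ∎

**Proof that $s_n\to\mu(x)$.** Every late cycle tries a candidate with $W(c)\le\eta_j/4$. By Lemma 6(a), that trial ends with $W_k\le\eta_j/4+2\gamma_j$.

By Lemma 6(b), the trials of this cycle end with

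$$W_k\le\eta_j/4+4\gamma_j|\mathcal C_j|=\eta_j/2.$$

By Lemma 5, $W_k\le\eta_j$ throughout the sweeping phase that follows.

The next cycle has stage $j'\in\{j,j+1\}$, so it starts with $W_k\le\eta_{j'-1}$. By Lemma 6(b) and induction, each of its trials starts with $W_k\le\eta_{j'-1}+\eta_{j'}/4\le2\eta_{j'-1}$. Lemma 6(b) thus controls the path during all late trials, and (A-1) controls it during all late sweeps. ∎

### A.3. The Rate

Let $x$ be regular, and write $\delta_k=|s_k-\mu(x)|$.

The Hessian $\nabla^2W(x)=I(x)+\nabla^2\pi(x)$ is a sum of two positive semidefinite matrices. By Lemma 2 and regularity, it is positive definite. After shrinking $D$, the function $U$ is strongly convex there, and

$$U(s_k)\asymp\delta_k^2,\qquad|\nabla U(s_k)|\asymp|\nabla W(\theta_k)|\asymp\delta_k.$$

For $u\perp\mathcal E$, the conditional mean of $u\cdot T_{k+1}$ is $u\cdot\mu(x)$, whatever the labelling. By Lemma 3,

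$$\text{the component of }s_n-\mu(x)\text{ orthogonal to }\mathcal E\text{ is }o(\varepsilon_n). \tag{A-6}$$

This proves the rate if $\mathcal E=\{0\}$, so assume otherwise. A late sweep then has $\asymp t$ rounds, each of duration $(1+o(1))\Delta$.

**Lemma 7.** *Suppose a round $(e,\kappa)$ starts at time $n$ with $\delta_n\le t^{-9/2}$. Put $\delta=\max(\delta_n,\lambda)$ and $g=-e\cdot\nabla U(s_n)$.*

*(a) Throughout the round, $|s_k-s_n|\le Ct^{-2}\delta$.*

*(b) If $\delta_n\ge\lambda$, the round decreases $U$ by at least $\beta\delta^2\Delta$.*

*(c) If also $g\ge2\rho$ and $\kappa\ge t\delta$, it decreases $U$ by at least $\beta\kappa g\Delta$.*

**Proof.** Let $L\le2\Delta$ be the duration of the active steps, let $n'$ be the end of the round, and put $B=\max_k|s_k-s_n|$. Note that $\delta\Delta\ge t^6\varepsilon$.

Equations (A-2)–(A-4) give $B\le C(\delta+B)\Delta+C\kappa L+o(\varepsilon)$. Hence

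$$B\le C(\delta\Delta+\kappa L). \tag{A-7}$$

With $G=G(\theta_n)$, the same equations give

$$s_{n'}-s_n=-(1+o(1))\Delta\nabla W(\theta_n)+\kappa L\Big[\frac e{e^\top Ge}+O(t^{-9/2})\Big]+o(\delta\Delta).$$

If $\delta_n\ge\lambda$, Taylor's formula and (A-7) now yield

$$U(s_{n'})-U(s_n)\le-\beta\delta^2\Delta-\kappa L\Big[\frac g{e^\top Ge}-C(\delta t^{-9/2}+\kappa L)\Big]. \tag{A-8}$$

Since $|g|\le C\delta$, claims (a) and (b) hold whenever $\kappa L=o(\delta\Delta)$. This covers the case $\kappa\le\delta/t$.

Assume now that $\kappa>\delta/t$. By (A-7), $B\le Ct\kappa\Delta=o(\rho)$. Apply (A-4) to $e\cdot\vartheta$, and use $\nabla U=G\nabla W$. The drift of $y_k$ per unit duration is

$$g-\rho+o(\rho)\quad\text{(active)},\qquad g-\rho-\kappa+o(\rho)\quad\text{(default)}. \tag{A-9}$$

The accumulated errors and single jumps are $o(\varepsilon)$. So Lemma 4 applies to each gate, with $w_k=\omega_k$ and with $t\varepsilon/4$ in place of $\sigma$.

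*Case $g\le\rho/2$.* The drift is at most $-\rho/3$ at every step. By Lemma 4(b), each gate is occupied for a duration $O(t\varepsilon/\rho)$. The range of $y_k$ has length $O(t\kappa\Delta)$, so it meets $O(t)$ gates. Therefore

$$\kappa L=O(\kappa t^2\varepsilon/\rho)=O(t^5\varepsilon)=o(\delta\Delta),$$

which proves (a) and (b).

*Case $g>\rho/2$.* Then $\kappa\le Ct^3\delta$, and (A-7) gives (a). Also $\delta t^{-9/2}+\kappa L=o(\rho)$. So (A-8) becomes

$$U(s_{n'})-U(s_n)\le-\beta\delta^2\Delta-\beta\kappa Lg, \tag{A-10}$$

which gives (b).

Under the hypotheses of (c) we are in this last case, and the drift in every gate is positive. By Lemma 4(a), no gate is crossed downwards. Thus $y_k$ falls by at most two spacings, that is, by $\kappa\Delta/4$. From (2.7),

$$e\cdot(\theta_{n'}-\theta_n)\ge\kappa\Delta/2.$$

The left side is at most $C(\delta\Delta+\kappa L)$, and $\delta\le\kappa/t$. Hence $L\ge\beta\Delta$, and (A-10) gives (c). ∎

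**Lemma 8.** *Suppose a sweep starts at $n_0$ with $\delta_{n_0}\le\frac12t^{-9/2}$. During the sweep, $s_k$ moves by $O(\max(\delta_{n_0},\lambda)/t)$. If $U^{\rm in}$ and $U^{\rm out}$ are the first and last values of $U$, then*

$$U^{\rm out}\le\max\{(1-\beta t^{-4})U^{\rm in},\,C\lambda^2\}. \tag{A-11}$$

*If $\delta_{n_0}\le t^{-9}$, then*

$$U^{\rm out}\le\max\{(1-\beta t^{-2})U^{\rm in},\,C\lambda^2\}. \tag{A-12}$$

**Proof.** The bound on the movement follows from Lemma 7(a), by induction over the $O(t)$ rounds. It gives both inequalities when $\delta_{n_0}<2\lambda$. Otherwise Lemma 7(b) applies to every round, and summing gives (A-11).

For (A-12), strong convexity gives $\nabla U(s_{n_0})\cdot(s_{n_0}-\mu(x))\ge\beta\delta_{n_0}^2$. By (A-6), some direction $e$ of the sweep therefore has

$$g_0=-e\cdot\nabla U(s_{n_0})\ge\beta\delta_{n_0}.$$

Choose a power of two $\kappa$ with $3\rho\le g_0<6\rho$. Then $\kappa\asymp t^3\delta_{n_0}$, which lies in $[\lambda,t^{-5}]$.

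When the round $(e,\kappa)$ begins, the state has moved by $o(\delta_{n_0})$. So Lemma 7(c) applies, and this round decreases $U$ by at least $\beta t^{-2}\delta_{n_0}^2$. The other rounds also decrease $U$. ∎

**Proof of the rate for $s_n$.** We first show that every late cycle ends with $\delta_n=O(\lambda_n)$. We then show that this accuracy persists, up to a factor $\sqrt{\log n}$.

*Reaching the rate.* Consider a sweeping phase starting at $N'$. Throughout it, $t\asymp\log N'$. By (A-2) and (A-3),

$$\nabla U(s_k)\cdot v_k\le-\beta U(s_k)+Ct^{-10}.$$

Apply (A-4) on successive intervals of duration about one. This gives $U(s_n)\le C(N'/n)^\beta+Ct^{-10}$. Hence Lemma 8 applies to all sweeps after time $N'^{4/3}$.

A sweep multiplies time by $1+O(t^{-4})$. So at least $\beta t^5$ sweeps lie between $N'^{4/3}$ and $N'^{5/3}$. By (A-11), $\delta_n\le t^{-9}$ from time $N'^{5/3}$ to the end of the phase.

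Put $Z=U(s_n)/\lambda_n^2$ at the endpoints of sweeps. In one sweep $\lambda_n^2$ changes by a factor $1+O(t^{-4})$. Thus (A-12) gives

$$Z^{\rm out}\le\max\{(1-\beta t^{-2})Z^{\rm in},\,C\}. \tag{A-13}$$

At least $\beta t^5$ further sweeps remain, and $Z\le e^{Ct}$. The phase therefore ends with $Z\le C$.

*Keeping the rate.* The next cycle starts at some time $N$ with $\delta_N=O(\lambda_N)$. Now put $t=\log N$. Its trials end by time $tN$. Consider them up to the first time, if any, at which $\delta_k>1/t$.

Suppose a trial of $c$ has an active step $k$ before that time. Then $V_c(s_k)\ge1/\Lambda_j\ge1/t$. We claim that $W(c)\ge\beta/t$.

- If $|c-x|>1/j$, choice 1 gives $W(c)>4\eta_j\ge1/t$.
- Otherwise $1/t\le V_c(s_k)\le C(|c-x|^2+t^{-2})$, and $W(c)\ge\beta|c-x|^2$.

Meanwhile $W_k=O(t^{-2})$. So (A-5) gives $d_k\ge\beta/t$ at every step under consideration in this trial. By Lemma 4(b), its active steps have duration $O(t^5/\sqrt{n_0})$. The starting times of successive trials at least double. The total active duration is therefore $O(t^5/\sqrt N)$.

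The function $\psi=(U+\varepsilon_N^2)^{1/2}$ has a bounded gradient and a Hessian of size $O(1/\varepsilon_N)$ on $D$. By Lemma 3, (A-4) holds for it with error $o(\varepsilon_N)$. Its drift is nonpositive at default steps and $O(t)$ at active steps. Hence

$$\delta_k\le C\psi(s_k)\le C\big(\lambda_N+t^6/\sqrt N\big)=O(\lambda_N).$$

In particular, $\delta_k$ never exceeds $1/t$ during these trials. Since $k\le tN$, we have $\delta_k=O(\sqrt{\log k}\,\lambda_k)$ throughout them.

The following sweeping phase thus starts with $Z=O(t)$. By induction, (A-13) applies to each of its sweeps and preserves this bound. Lemma 8 controls the movement within sweeps. Altogether $\delta_n=O(n^{-1/2}\log^{13.5}n)$. ∎

### A.4. The Posterior

The remaining assertions of Theorem 1 are deterministic consequences of those about $s_n$. The learner's log-likelihood ratio between $\theta$ and $x$ is

$$n\big[(\theta-x)\cdot(s_n-\mu(x))-\mathrm{KL}(P_x\|P_\theta)\big].$$

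By convexity of $A$ and $J(x)\succ0$,

$$\mathrm{KL}(P_x\|P_\theta)\ge\beta|\theta-x|\min(1,|\theta-x|).$$

Suppose $r\le1$ and $\delta_n\le\beta r/2$. For $|\theta-x|\ge r$, the log-likelihood ratio is then at most $-n\beta r|\theta-x|/2$. On a small ball of radius $r'$ about $x$, it is at least $-n(r'\delta_n+Cr'^2)$.

For (i), fix $r$ and take $r'$ sufficiently small. The ball has positive prior mass, so the posterior mass outside radius $r$ tends to zero.

For (ii), take $r=Cn^{-1/2}\log^{14}n$ and $r'=1/n$. The region $|\theta-x|\ge r$ contributes $O(n^are^{-n\beta r^2/2})=o(r)$ to the posterior mean distance. This completes the proof of Theorem 1. ∎

## Appendix B – An Example That Defeats Every Equicontinuous Teacher

We prove Theorem 2.

**The example.** Let $z=(z^1,z^2,z^3)\in\{0,1\}^3$ and $h\in\{0,1\}$. Put $b=z^3+h\pmod2$. For a constant $M$ to be chosen, define

$$u=2z^1+z^2,\qquad T=u+Mb,\qquad P_x(z,h)\propto\exp\{4z^1(1-2b)+xT\}.$$

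The class $h$ is uniform and independent of $(z^1,z^2,b)$. All probabilities are positive. The observed coordinate $z^2$ is Bernoulli with log-odds $x$. Hence the mixture is identifiable, every point is regular, and a strongly consistent estimator exists. The hypotheses of the convergence theorem in [1] are thus satisfied.

Let $M\to\infty$.

- At $x=-1$ we have $P_x(b=1)=O(e^{-M})$. The pair $(z^1,z^2)$ tends to independent bits with log-odds $(2,-1)$, so $Eu\to2.03\ldots$
- At $x=1$ the limiting log-odds are $(-2,1)$, so $Eu\to0.96\ldots$

The largest ratio of the two limiting laws of $z$ is $e^3<21$. We may therefore fix $M$ and disjoint open intervals $I_-\ni-1$ and $I_+\ni1$ such that, for all $x_\pm\in I_\pm$,

$$E_{x_-}u>2,\qquad E_{x_+}u<1,\qquad f_{x_+}\le21f_{x_-},\qquad21M\,P_{x_-}(b=1)<\tfrac14. \tag{B-1}$$

By Section A.4, the posterior (1.3) converges to $\delta_\theta$ along any sequence $s_n\to\mu(\theta)$. The probabilities (1.4) then converge to $q_\theta(\cdot\mid z)$. So LPT is equicontinuous.

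The posterior is also stochastically increasing in $s_n$. Hence $\Pi_n\to\delta_\theta$ holds if and only if $s_n\to\mu(\theta)$.

**The obstruction.** Take an equicontinuous teacher. If it fails at every point of $I_-$, we are done. Otherwise it converges almost surely at some $x_-\in I_-$. We show that it then fails at every $x_+\in I_+$.

Put $s_-=\mu(x_-)>2$. Let $w_k(z,s)$ be the probability that the label drawn at step $k$ makes $b=1$, and put $\bar w_k=E_{x_-}w_k(z,s_-)$. These numbers are not random.

Under $x_-$ we have $s_n\to s_-$, so the frequency of labels with $b=1$ tends to $P_{x_-}(b=1)$. The martingale strong law and equicontinuity give

$$\frac1n\sum_{k<n}\bar w_k\to P_{x_-}(b=1). \tag{B-2}$$

Choose $0<r<\mu(x_+)-s_-$ so small that $M|w_k(z,s)-w_k(z,s_-)|\le1/4$ for all $z$, all $|s-s_-|\le r$ and all large $k$.

Now let $x_+$ be the correct value. Whenever $|s_k-s_-|\le r$ and $k$ is large, (B-1) gives

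$$E[T_{k+1}-s_-\mid\mathcal F_k]\le-\tfrac34+21M\bar w_k.$$

By (B-1) and (B-2), the sum of the right side over $n\le k<n'$ is at most $o(n')$. This bound is uniform in $N\le n<n'$ as $N\to\infty$.

Take $N$ large. The event $|s_N-s_-|\le r/4$ has positive probability under $x_-$. It also does under $x_+$, because the laws of the first $N$ labelled observations are mutually absolutely continuous. Conditionally on this event, the Azuma–Hoeffding inequality gives probability at least $1/2$ to

$$\Big|\sum_{k=N}^{n-1}\zeta_{k+1}\Big|\le rn/8\qquad\text{for all }n\ge N.$$

On the intersection of these events, suppose that $s_k$ first exceeds $s_-+r$ after time $N$ at $k=n'$. Let $n\ge N$ be the last earlier time with $s_n\le s_-+r/4$. Jumps are $O(1/N)$, so $|s_k-s_-|\le r$ for $n\le k<n'$. Therefore

$$rn'<n'(s_{n'}-s_-)\le\frac{rn}4+o(n')+\frac{rn'}4,$$

which is impossible for large $N$.

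With positive probability, then, $s_k\le s_-+r<\mu(x_+)$ for all $k\ge N$. On this event the posterior does not converge to $\delta_{x_+}$. ∎

# CHAPTER III. CONCLUDING REMARKS AND SUGGESTIONS FOR FUTURE WORK

Under (1.1), (A1) and (A2), the sufficient statistic of supervised learning is enough memory for unsupervised learning by labels. At regular points, the loss in rate is at most logarithmic. Equicontinuous rules, including the original probabilistic teacher, cannot achieve convergence in this generality.

Three questions remain open here.

1. **The logarithmic factor.** The exponent 14 has not been optimized. We do not know whether a teacher without memory can always achieve an error of order $n^{-1/2}$ in probability at regular points.
2. **The waiting time.** It would be useful to find models in which a short schedule gives finite-sample guarantees.
3. **A moving parameter.** Our gates rely on the decreasing gain $1/n$. The results do not cover the Gauss–Markov problem of [1, Chapter III].

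## References

1. Agrawala, A. K., "Learning with a Probabilistic Teacher," Tech. Rept. 611, Harvard University, May 1970. See also IEEE Trans. Information Theory, Vol. 16, 1970.
2. Cooper, D. B., "On Some Convergence Properties of 'Learning with a Probabilistic Teacher' Algorithms," IEEE Trans. Information Theory, Vol. 21, 1975.
3. Silverman, B. W., "Some Asymptotic Properties of the Probabilistic Teacher," IEEE Trans. Information Theory, Vol. 26, 1980.
4. Titterington, D. M., "Recursive Parameter Estimation Using Incomplete Data," J. Royal Statistical Society B, Vol. 46, 1984.
5. Cappé, O., and Moulines, E., "On-line Expectation–Maximization Algorithm for Latent Data Models," J. Royal Statistical Society B, Vol. 71, 2009. Theorem numbering follows arXiv:0712.4273.
6. Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I., "Local Maxima in the Likelihood of Gaussian Mixture Models: Structural Results and Algorithmic Consequences," Advances in Neural Information Processing Systems, Vol. 29, 2016.
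7. Balanov, A., and Bendory, T., "Global Convergence of EM for Univariate Gaussian Mixtures with Free Weights," arXiv:2612.34252, 2026.
8. Fabian, V., "On Asymptotically Efficient Recursive Estimation," Annals of Statistics, Vol. 6, pp. 854–866, 1978.
9. Yakowitz, S., "A Globally Convergent Stochastic Approximation," SIAM J. Control and Optimization, Vol. 31, 1993.
10. Gelfand, S. B., and Mitter, S. K., "Recursive Stochastic Algorithms for Global Optimization in $\mathbb R^d$," SIAM J. Control and Optimization, Vol. 29, 1991.
11. Gelman, A., and Meng, X.-L., "Simulating Normalizing Constants: From Importance Sampling to Bridge Sampling to Path Sampling," Statistical Science, Vol. 13, 1998.
12. Cover, T. M., "Hypothesis Testing with Finite Statistics," Annals of Mathematical Statistics, Vol. 40, 1969.
13. Reimann, P., "Brownian Motors: Noisy Transport Far from Equilibrium," Physics Reports, Vol. 361, 2002.
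14. Yakowitz, S. J., and Spragins, J. D., "On the Identifiability of Finite Mixtures," Annals of Mathematical Statistics, Vol. 39, 1968.
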